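# Certifying Positive Heat Sources by Successive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive point sources in a known cube of $\mathbb R^d$ are observed through exact point values of the free-space heat solution at one time. Each sample location may depend on the earlier values. We ask how many samples are needed to find the sources and to certify them, that is, to leave no other nonnegative initial condition in the cube consistent with the data. For at most $K$ sources, with $K$ known, the worst-case number is exactly $(d+1)K+1$, one more than the number of unknowns. If the number $K$ of sources is unknown, $(d+1)K+2$ samples suffice. Both strategies are deterministic and need neither separation nor a lower bound on the strengths. Checking $K$ proposed locations takes at most $2K+d$ samples, and some configurations need at least $2K+1$. On a torus with analytic conductivity, when $K$ is known and the sampling times may also be chosen, the worst-case number lies between $(d+1)K+1$ and $(d+2)K+1$.

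## 1 Introduction

When a pollutant is traced back to its sources, it matters both where the sources are and whether any has been overlooked. Li, Osher and Tsai [1] recover sparse initial data for the heat equation by $L_1$ minimization. Their planar experiments suggest that about four samples per spike are enough, and fewer if the samples are taken successively. Their successive procedure refines near suspected sources and then explores regions that earlier samples do not cover. No bound on its number of samples is proved. This leads to two questions:

- How many successive samples are needed to find the sources and prove that none is missing?
- How many are needed only to check a proposed answer?

We call a source *certified* when no other nonnegative measure fits its samples. The $L_1$ problem with the sign constraint then returns it. Certification is stronger than uniqueness among measures with $K$ spikes, since it also excludes extra spikes, however weak, and diffuse backgrounds.

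In one dimension, $2K+1$ fixed samples certify $K$ spikes. This comes from the theory of Chebyshev systems [2]; see [3, 4, 5]. In higher dimensions, certification has been proved for tensor grids of $(2K+1)^2$ samples [6] and $(2K+1)^d$ samples [7]. For Fourier data, $O(K\log^{d-1}K)$ fixed samples give uniqueness among $K$-sparse measures [8]. Jin and Zhou [9] obtain sharp counts of fixed and adaptive sensors for steady heat sources, but each of their sensors records a whole time trace.

The closest work is that of Cuyt and Lee [10] on exponential sums; see also [11]. They recover $K$ terms from $(d+1)K$ samples if $K$ is known and the terms have distinct projections on a chosen line. When projections collide, their worst-case count is $O(dK^2)$, and their rank tests detect $K$ with high probability. They allow complex data, whereas we rely on positivity. We take from them the plan of adding one coordinate at a time and the use of shifted lines of samples. We add a way to resolve all collisions together on one tilted line, and a way to certify all remaining coordinates with one sample.

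Section 2 sets up the problem. Section 3 gives the sampling algorithms, and section 4 the lower bound. Section 5 treats verification, section 6 treats variable conductivity, and section 7 concludes. Two certificates are constructed in the appendix.

Our results, for positive sources and exact data, are:

- The exact worst-case count $(d+1)K+1$ for at most $K$ sources in a cube, with the free-space kernel and $K$ known
- A stopping rule in the same setting that uses at most $(d+1)K+2$ samples when $K$ is unknown
- Verification of any $K$ locations in free space with $2K+d$ samples
- The bound $(d+2)K+1$ on a torus with analytic conductivity, with $K$ known and freely chosen times

We count samples only. Computations with real numbers are taken to be exact, and their cost is not estimated.

## 2 Source Problems

### 2.1 Heat Equation

Let $\Omega=[0,1]^d$ and $T>0$. For a finite nonnegative measure $u_0$ on $\Omega$, the solution of $u_t=\Delta u$ in $\mathbb R^d$ satisfies
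$$u(x,T)=\int G_T(x-s)\,du_0(s),\qquad G_T(x)=(4\pi T)^{-d/2}e^{-|x|^2/4T}.$$
A *source with $K$ spikes*, $K\ge1$, is a measure
$$u_0=\sum_{k=1}^K\alpha_k\delta_{s_k},\qquad \alpha_k>0,\quad s_k\in\Omega\ \text{distinct}.$$
Given samples $f_i=u(x_i,T)$, the sign-constrained problem of [1] is
$$\min_{\nu\ge0}\|\nu\|_1\quad\text{subject to}\quad\int G_T(x_i-s)\,d\nu(s)=f_i\ \text{ for all } i.\tag{1}$$
A *competitor* is any measure on $\Omega$ that is feasible for (1). The samples *certify* $u_0$ if it is the only competitor. A *strategy* is a deterministic rule which, given the values seen so far, either stops or chooses the next sample. No regularity of this rule is assumed.

### 2.2 Exponential Sums

Fix $x_0\in\mathbb R^d$ and put $dm(s)=G_T(x_0-s)\,du_0(s)$. Expanding the square gives
$$u(x_0+2T\xi,T)=e^{-\xi\cdot x_0-T|\xi|^2}F(\xi),\qquad F(\xi)=\int e^{\xi\cdot s}\,dm(s).\tag{2}$$
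The reweighting is invertible and preserves positivity and supports. We may therefore work with $m$, and regard a sample as a value of $F$ at a *frequency* $\xi$. Small frequencies correspond to sample points near $x_0$.

We use the following classical consequence of Rolle's theorem [2].

**Lemma 1.** *A nontrivial combination of $n$ functions $e^{\lambda_i z}$, with distinct real $\lambda_i$, has at most $n-1$ real zeros counted with multiplicity. Hence Hermite interpolation with $n$ conditions is uniquely solvable in their span. The same holds for the powers $b^{\lambda_i}$ on $(0,\infty)$.*

## 3 Successive Sampling

**Theorem 1.** *In the setting of section 2.1, fix any open ball of $\mathbb R^d$. There are strategies that sample only in this ball, at time $T$, with the following properties.*

1. *One strategy, which is not told $K$, stops and certifies every source with $K$ spikes after at most $(d+1)K+2$ samples.*
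2. *For each $K$, there is a strategy that stops and certifies every source with at most $K$ spikes after at most $(d+1)K+1$ samples.*

Take $x_0$ to be the center of the ball and fix a small $\theta>0$. All our frequencies will have length at most $2\sqrt d\,\theta$, so the sample points lie in the ball.

Let $m_j$ be the marginal of $m$ on the first $j$ coordinates, and let $n_j$ be its number of atoms. Thus $1=n_0\le n_1\le\dots\le n_d$. We say that $m_j$ is certified if every competitor has this marginal. The sample $F(0)$ certifies $m_0$, which is the total mass.

Suppose that $j<d$ and that $m_j=\sum_{l=1}^n\omega_l\delta_{z_l}$ is certified, where $n=n_j$. Every competitor is then supported on the *fibers* $\{z_l\}\times[0,1]^{d-j}$. Choose $v\in\mathbb R^j$ so that the numbers $v\cdot z_l$ differ pairwise by more than $\theta$; for $j=0$, $v$ is the empty vector. Then choose distinct numbers $\tau_1,\tau_2,\ldots\in(0,1)$ with $\tau_p(|v|+\theta)\le\theta$. Both algorithms are built from the next two steps.

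### 3.1 Fiber Moments

For $i>j$, the *fiber moments* of a competitor $\nu$ are
$$M_{l,i}=\int_{\{z_l\}\times[0,1]^{d-j}}e^{\theta\, e_i\cdot s}\,d\nu(s),\qquad l=1,\dots,n,$$
where $e_i$ is the $i$th coordinate vector. For $\zeta\in\mathbb R^j$,
$$F\big((\zeta,0)+\theta e_i\big)=\sum_{l=1}^n e^{\zeta\cdot z_l}M_{l,i}.\tag{3}$$
By Lemma 1, the rows $(e^{\zeta\cdot z_l})_l$ for $\zeta=\tau_1v,\dots,\tau_nv$ form a basis of $\mathbb R^n$. So $n$ samples determine the fiber moments of coordinate $i$, and all competitors share them.

These samples can be reused. Suppose that $n_{j-1}$ samples of type (3), with independent rows, were taken for coordinate $i$ at level $j-1$. They are also of type (3) at level $j$. Their rows remain independent, because the atoms of $m_j$ project onto those of $m_{j-1}$. We complete them to a basis with $n_j-n_{j-1}$ of the rows above. Thus *coordinate $i$ costs $n_j$ samples in total through level $j$.*

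### 3.2 Lifting the Marginal

Assume that the fiber moments of coordinate $j+1$ are known. Put
$$w=(v,\theta,0,\dots,0),\qquad b=e^{w\cdot s}.$$
On the $l$th fiber, $b$ ranges over $I_l=[e^{v\cdot z_l},e^{v\cdot z_l+\theta}]$. These intervals are disjoint, and we number them from left to right. On the union of the fibers, $b$ determines the first $j+1$ coordinates. We can therefore identify the next marginal of a competitor with a measure on $I=\bigcup_l I_l$.

Define a space of functions on $I$ by
$$V_r=\{f: f\text{ is affine on each }I_l\}+\operatorname{span}\{b^{\tau_1},\dots,b^{\tau_r}\}.$$
It has dimension $2n+r$. The masses $\omega_l$ and the fiber moments give the integrals of the piecewise affine functions. The sample $F(\tau_pw)$ gives the integral of $b^{\tau_p}$. So $r$ samples on the line through $w$ give the integrals of all of $V_r$.

**Lemma 2.**

(a) *If $f\in V_r$ has at least $2n+r$ zeros in $I$, counted with multiplicity, and at least two in each $I_l$, then $f=0$. Hence Hermite interpolation in $V_r$ is uniquely solvable for $2n+r$ conditions, at least two of which lie in each $I_l$.*

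(b) *Let $B\subset I$ have $N$ points and meet every $I_l$, and let $r=2(N-n)$. There is $Q\in V_{r+1}\setminus V_r$ such that $Q\ge0$ on $I$, its zero set is $B$, and $Q''>0$ on $B$.*

*Proof.* (a) Differentiating twice loses at most two zeros in each interval, so $f''$ has at least $r$ zeros. On all the intervals, $f''$ is given by the same formula
$$\sum_{p=1}^r c_p\tau_p(\tau_p-1)b^{\tau_p-2}.$$
Lemma 1 gives $c_p=0$ for every $p$. So $f$ is affine on each $I_l$, where it has two zeros, and $f=0$.

(b) Since $\dim V_{r+1}=2N+1$, some nonzero $Q\in V_{r+1}$ satisfies $Q=Q'=0$ on $B$. Part (a) for $V_r$ shows that $Q\notin V_r$. Part (a) for $V_{r+1}$ shows that these zeros are exactly double and that there are no others in $I$. Thus $Q$ has one sign on each $I_l$, and this is the sign of $Q''$ at every point of $B\cap I_l$.

The formula for $Q''$ is a nontrivial sum of $r+1$ powers, so it has at most $r$ zeros on $(0,\infty)$. Rolle's theorem places $2|B\cap I_l|-2$ zeros in the convex hull of $B\cap I_l$, and these add up to $r$. Hence the formula has no zero between the last point of $B\cap I_l$ and the first point of $B\cap I_{l+1}$. The sign of $Q$ is therefore the same on all the intervals. Replace $Q$ by $-Q$ if necessary. □

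The *lifting step* is as follows. For $N=n,n+1,\dots$, extend the samples $F(\tau_pw)$ up to $p=2(N-n)+1$. Test whether some positive measure on $I$ with exactly $N$ atoms has the observed integrals on $V_{2(N-n)+1}$. Stop at the first success.

A measure that passes the test charges every $I_l$, since $\omega_l>0$. Let $B$ be its support. Any nonnegative measure with the same integrals annihilates the function $Q$ of Lemma 2(b), so it is supported on $B$. By Lemma 2(a), it has the same weights. The test therefore succeeds exactly at $N=n_{j+1}$, and then $m_{j+1}$ is certified.

The lifting step costs $2(n_{j+1}-n_j)+1$ samples, however the atoms are distributed among the fibers. We now add up the sample $F(0)$, the fiber moments of the first $J$ coordinates, and the first $J$ liftings. For $J\ge1$, the total is
$$C_J=1+\sum_{j=1}^J\big(n_{j-1}+2(n_j-n_{j-1})+1\big)=J+2n_J+\sum_{j=1}^{J-1}n_j.\tag{4}$$
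In particular,
$$C_J\le(J+1)K+1\qquad\text{if } n_J=K\text{ and } n_j\le K-1\text{ for }1\le j<J.\tag{5}$$

### 3.3 Unknown Number of Sources

Write $\mathbf 1=(1,\dots,1)$.

**Algorithm 1** (*Successive Certification*):

Sample $F(0)$ and $F(-\theta\mathbf 1)$. For $j=0,\dots,d-1$:

1. Determine the fiber moments $M_{l,i}$ for all $i>j$, reusing earlier samples.
2. Set $\hat s_l=\big(z_l,(\theta^{-1}\log(M_{l,i}/\omega_l))_{i>j}\big)$ and $\hat m=\sum_l\omega_l\delta_{\hat s_l}$.
3. If $\int e^{-\theta\mathbf 1\cdot s}\,d\hat m=F(-\theta\mathbf 1)$, stop and return $\hat m$.
4. Otherwise, lift $m_j$ to $m_{j+1}$.

If the loop ends, return $m_d$.

*Proof of Theorem 1, part 1.* On each fiber, $e^{-\theta\mathbf 1\cdot s}$ is a positive multiple of $\prod_{i>j}\beta_i^{-1}$, where $\beta_i=e^{\theta e_i\cdot s}$. This product is strictly convex on the positive orthant. The mean of $\beta_i$ on the $l$th fiber is $M_{l,i}/\omega_l$. Jensen's inequality gives, for every competitor $\nu$,
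$$F(-\theta\mathbf 1)=\int e^{-\theta\mathbf 1\cdot s}\,d\nu\ \ge\ \int e^{-\theta\mathbf 1\cdot s}\,d\hat m,$$
with equality exactly when $\nu=\hat m$. So step 3 stops exactly when each fiber contains one spike of $m$, and then $m$ is certified. If the loop ends, then $m=m_d$ is certified by section 3.2.

Let $J$ be the least index with $n_J=K$. If $J=0$, then $K=1$ and we have used $d+2$ samples. Otherwise (5) bounds the total by
$$C_J+(d-J)K+1\le(d+1)K+2.\qquad\square$$

As an example, take $100$ spikes in the plane on $50$ vertical lines, with $51$ spikes on one line. The collision procedure of [10], started in the horizontal direction, takes more than $5000$ samples. Algorithm 1 takes $C_2+1=253$.

### 3.4 Known Bound on the Number of Sources

When a bound $K$ is known, one sample can replace both the last lifting sample and the convexity test. We postpone the last lifting sample until all the spikes have been computed, and then move it slightly off its line. The following lemma is proved in the appendix.

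**Lemma 3.** *Let $(b_k,y_k)$, $1\le k\le K$, be points of $Y=I\times[0,1]^{d'}$, where $d'\ge0$. Suppose that the $b_k$ are distinct and meet every $I_l$. Put $r=2(K-n)$ and*
$$W=V_r+\operatorname{span}\{b^{\tau_p}e^{\theta y^{(i)}}:1\le p\le K,\ 1\le i\le d'\},$$
*where $y^{(i)}$ denotes the $i$th coordinate of $y$. There are real numbers $\eta$, arbitrarily close to $0$, for which the span of $W$ and $b^{\tau_{r+1}}e^{\eta\mathbf 1\cdot y}$ contains a function that is nonnegative on $Y$ and vanishes exactly at the given points.*

**Algorithm 2** (*Certification with a Known Bound*):

1. Sample $F(0)$. For $J=1,\dots,d$, determine the fiber moments of coordinate $J$ and lift $m_{J-1}$ to $m_J$, testing only values $N<K$. If every lifting succeeds, return $m_d$.
2. Otherwise, consider the first lifting that has no success. Keep its $J$, $w$ and $\tau_p$, and put $r=2(K-n_{J-1})$. Extend the samples $F(\tau_pw)$ up to $p=r$, and compute $m_J$.
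3. Sample $F(\tau_pw+\theta e_i)$ for $1\le p\le K$ and $i>J$, and compute $m$.
4. Sample $F\big(\tau_{r+1}w+\eta\sum_{i>J}e_i\big)$, with a small $\eta$ given by Lemma 3. Return $m$.

*Proof of Theorem 1, part 2.* If the algorithm ends in step 1, then $m$ is certified and every $n_j\le K-1$. By (4), it has used at most $d+(d+1)(K-1)$ samples.

Otherwise $n_J=K$. We claim that $m_J$ is the only positive measure on $I$ with $K$ atoms and the observed integrals on $V_r$. Suppose there are two, with $k_l\ge1$ and $k_l'\ge1$ atoms in $I_l$. Enlarge the union of their supports so that it has exactly $k_l+k_l'$ points in each $I_l$. This gives $2K=\dim V_r$ points, with at least two in each interval. By Lemma 2(a), $V_r$ takes arbitrary values on these points, so the two measures coincide. Thus step 2 determines $m_J$.

Since $m$ has at most $K$ atoms, exactly one lies over each atom $b_k$ of $m_J$. Let $y_k$ be its last $d-J$ coordinates, and let $\omega_k'$ be its mass, which is now known. Step 3 gives the numbers
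$$\sum_{k=1}^K b_k^{\tau_p}\,\omega_k'e^{\theta y_k^{(i)}},\qquad 1\le p\le K,\quad 1\le i\le d-J.$$
By Lemma 1, these determine every $y_k$. So $m$ is known before step 4, and $\eta$ can be chosen from the data.

Now let $\nu$ be any competitor after step 4. Since $m_{J-1}$ is certified, $\nu$ is supported on $Y$ in the coordinates $(b,y)$. It has the same integrals as $m$ on $W$ and on $b^{\tau_{r+1}}e^{\eta\mathbf 1\cdot y}$. It therefore annihilates the function of Lemma 3, so it is supported on the $K$ spikes of $m$. Its integrals on $V_r$ determine the weights, and $\nu=m$.

Steps 1 and 2 use $C_J-1$ samples. By (5), the total is at most
$$(J+1)K+(d-J)K+1=(d+1)K+1.\qquad\square$$

A wrong bound $K$ is detected. Abort Algorithm 2 as soon as no source with at most $K$ spikes fits the data. A run that is never aborted is also the run on such a source. That source is certified, so it equals the true initial condition.

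## 4 Lower Bound

The lower bound uses only the smoothness of the kernel.

**Theorem 2.** *Suppose that every available sample is the integral of $u_0$ against a smooth function, on $\Omega$ or on the torus $\mathbb T^d$. For every strategy and every $K\ge1$, some source with $K$ spikes is not certified by the first $(d+1)K$ samples. It has a different competitor with at most $K+1$ spikes.*

*Proof.* Put $p=(d+1)K$. If the strategy stops early, append arbitrary samples so that it takes $p$ of them. Place one spike in each of $K$ small disjoint open balls. The positions and strengths form a connected open set $P_0\subset\mathbb R^p$, on which each sample is a smooth function.

We construct nonempty connected submanifolds $P_0\supset P_1\supset\dots\supset P_p$, such that the first $i$ answers are constant on $P_i$. Given $P_i$, the strategy requests the same next sample $g_{i+1}$ for all sources in $P_i$. If $g_{i+1}$ is constant on $P_i$, put $P_{i+1}=P_i$. Otherwise, pick a point where the differential of $g_{i+1}|_{P_i}$ is nonzero. Let $P_{i+1}$ be a small connected piece of the level set through that point, on which this differential does not vanish.

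If $\dim P_p>0$, two different sources have the same samples, and we are done. Otherwise the dimension dropped at every step. Then $dg_1,\dots,dg_p$ are independent at the single point $\vartheta$ of $P_p$, so $g=(g_1,\dots,g_p)$ is a local diffeomorphism there.

Take $s_0$ outside the balls, and let $h\in\mathbb R^p$ be the vector of these samples of $\delta_{s_0}$. For small $\epsilon>0$, some $\vartheta'\in P_0$ satisfies $g(\vartheta')=g(\vartheta)-\epsilon h$. Adding $\epsilon\delta_{s_0}$ to the source $\vartheta'$ gives a competitor with $K+1$ spikes. □

Thus part 2 of Theorem 1 is optimal for all $d$ and $K$, and part 1 is within one sample of optimal.

In the plane, no fixed choice of samples attains this count when $K\ge2$. This follows from a theorem of Cohen and Handel [12]: if a continuous map $\mathbb R^2\to\mathbb R^M$ sends any $k$ distinct points to independent vectors, then $M\ge2k-\operatorname{bin}(k)$. Here $\operatorname{bin}(k)$ is the number of ones in the binary expansion of $k$.

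Indeed, suppose that $M$ fixed samples certify every source with at most $K$ spikes. A linear dependence among the data of $2K+1$ point masses has coefficients of both signs, since the kernel is positive. One sign occurs at most $K$ times, which gives an uncertified source. So there is no such dependence, and $M\ge4K+1-\operatorname{bin}(K)$. Fixed sampling therefore needs asymptotically at least four samples per spike, while successive sampling needs three.

## 5 Verification

Suppose that locations $S=\{s_1,\dots,s_K\}$ have been proposed, and we only wish to check them. Theorem 2 does not prevent a design made for this particular $S$ from using fewer samples than there are unknowns. The construction rests on the next lemma, which is proved in the appendix.

**Lemma 4.** *For any $K$ distinct points $S\subset\mathbb R^d$ and any $\rho>0$, there are $2K+d$ frequencies of length less than $\rho$ whose exponentials span a space with the following properties. It takes arbitrary values on $S$. It also contains a function that is nonnegative on $\mathbb R^d$, vanishes exactly on $S$, and has positive definite Hessian there.*

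To measure errors we use the bounded Lipschitz form of the Wasserstein distance,
$$\|\sigma\|_W=\sup\Big\{\int\varphi\,d\sigma:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$

**Theorem 3.** *In the setting of section 2.1, let $S\subset\Omega$ have $K$ points.*

1. *In any open ball there are $2K+d$ sample points, depending on $S$ but not on the strengths, that certify every source $u_0$ with support $S$.*
2. *If $\nu\ge0$ on $\Omega$ matches these samples of $u_0$ to within $\epsilon\le1$, then $\|\nu-u_0\|_W\le C\sqrt\epsilon$. The constant depends on $u_0$, $T$ and the sample points.*
3. *If $S$ is collinear and lies in the interior of $\Omega$, then no $2K$ samples at time $T$ certify a source with support $S$.*

*Proof.* Take the points $x_0+2T\xi$ given by Lemma 4, and let $U$ be the span of their kernels. By (2), $U$ is $G_T(x_0-\cdot)$ times the space of that lemma. Write $D(s)=\operatorname{dist}(s,S)$. Then $U$ contains a function $q$ that vanishes on $S$ and satisfies $q\ge\kappa D^2$ on $\Omega$, for some $\kappa>0$.

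Let $\nu$ be as in part 2. Integrating $q$ gives $\int D^2d\nu\le C\epsilon$. Any single sample gives $\nu(\Omega)\le C$, so $\int D\,d\nu\le C\sqrt\epsilon$. For a test function $\varphi$, choose $\tilde\varphi\in U$ equal to $\varphi$ on $S$, with coefficients bounded independently of $\varphi$. Then $|\varphi-\tilde\varphi|\le CD$, and
$$\Big|\int\varphi\,d(\nu-u_0)\Big|\le\Big|\int\tilde\varphi\,d(\nu-u_0)\Big|+C\int D\,d\nu\le C\sqrt\epsilon.$$
This proves part 2, and $\epsilon=0$ gives part 1.

For part 3, work with $m$ and parametrize the line by $z$. The samples restrict to multiples of at most $2K$ exponentials $e^{\lambda z}$. Add exponents so that there are exactly $2K$. Let the spikes be at $z_1,\dots,z_K$, and choose points of the line in $\Omega$ with
$$t_0<z_1<t_1<\dots<z_K<t_K.$$
Some nonzero signed measure $\sigma$ on these $2K+1$ points annihilates the exponentials.

For two adjacent points, take a nontrivial exponential sum vanishing at the other $2K-1$. By Lemma 1 it has no further zero, so it has the same nonzero sign at both. The two masses of $\sigma$ are therefore both zero or of opposite signs. Hence the masses strictly alternate, and we may take them positive at the $t_k$. For small $\epsilon>0$, the measure $m+\epsilon\sigma$ is another competitor. □

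The rate $\sqrt\epsilon$ is the one obtained in [1] for one spike on the line. For $100$ spikes in $\mathbb R^3$, Theorem 3 uses $203$ samples, although the source has $400$ parameters.

## 6 Spatially-Varying Conductivity

Consider $u_t=\operatorname{div}(a\nabla u)$ on $\mathbb T^d$, where $a$ is known, positive and real analytic. Competitors are now nonnegative measures on the torus. The reduction (2) is no longer available, and we allow the strategy to choose the time of each sample as well as its location.

**Theorem 4.** *In this setting, for each $K$ there is a strategy that certifies every source with at most $K$ spikes after at most $(d+2)K+1$ samples. It takes $(d+1)K+1$ samples at a prescribed time $T$, and at most $K$ at a small time that depends on the data. No strategy always succeeds with fewer than $(d+1)K+1$ samples.*

The last samples refer to an earlier time, so this model requires a recorded or repeatable experiment.

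We use three standard properties of the symmetric heat kernel $p_t(x,s)$.

- It is positive. It is analytic in each space variable, by the theorem on elliptic iterates [13]. The map $u_0\mapsto u(\cdot,T)$ is injective, by eigenfunction expansion.
- For $t\le1$, it satisfies $p_t(x,s)\le Ct^{-d/2}\exp(-\operatorname{dist}(x,s)^2/Ct)$ [14].
- As $t\to0$, it is $O(t^\infty)$ with all derivatives away from the diagonal. Near the diagonal, the short-time expansion [15, Theorem 2.30] gives, locally uniformly with all derivatives in $\xi,\sigma$,
$$(4\pi a(s)t)^{d/2}\,p_t(s+\sqrt t\,\xi,\ s+\sqrt t\,\sigma)\longrightarrow e^{-|\xi-\sigma|^2/4a(s)}.\tag{6}$$

**Lemma 5.** *Let $h>0$ be smooth on $\mathbb T^d$, and let $s_1,\dots,s_K$ be distinct. For small $t$ there are points $x_1,\dots,x_K$ and a combination $q$ of the kernels $p_t(x_k,\cdot)$ such that $h-q\ge0$, with equality exactly at the $s_k$. The matrix $(p_t(x_k,s_l))$ is invertible.*

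*Proof.* Write $a_k=a(s_k)$, and put
$$q=\sum_kc_kg_k,\qquad g_k=(4\pi a_kt)^{d/2}p_t(s_k+\sqrt t\,\xi_k,\cdot).$$
Impose $(q-h)(s_k)=0$ and $\sqrt t\,\nabla(q-h)(s_k)=0$ for every $k$. As $t\to0$, these equations in $(c,\xi)$ converge locally in $C^1$ to
$$c_ke^{-|\xi_k|^2/4a_k}=h(s_k),\qquad \frac{c_k\xi_k}{2a_k}e^{-|\xi_k|^2/4a_k}=0.$$
The limit system has the nondegenerate solution $c_k=h(s_k)$, $\xi_k=0$. So for small $t$ there are solutions that converge to it. Put $x_k=s_k+\sqrt t\,\xi_k$. The matrix $(g_k(s_l))$ tends to the identity.

By the Gaussian bound, we can fix $R$ so that $q<\min h$ outside the balls of radius $R\sqrt t$ about the $s_k$, for all small $t$. On $|\sigma|\le R$, the third property gives
$$(h-q)(s_k+\sqrt t\,\sigma)\longrightarrow h(s_k)\big(1-e^{-|\sigma|^2/4a_k}\big)\quad\text{in }C^2.$$
The left side and its gradient vanish at $\sigma=0$. The limit has positive definite Hessian there and is positive elsewhere. So for small $t$, the left side is positive on $0<|\sigma|\le R$. □

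*Proof of Theorem 4.* We first identify the source by a standard dimension argument for analytic families; compare [16]. Put $p=(d+1)K$. The ordered sources with at most $K$ spikes form finitely many connected analytic manifolds of dimension at most $p$. Each measure has only finitely many orderings.

We arrange that, after $i\le p$ samples, the consistent parameters lie in countably many connected analytic submanifolds of dimension at most $p-i$. On each of these that has positive dimension, choose two different sources. The difference of their solutions at time $T$ is a nonzero analytic function of $x$, so its zero set is null. Sample at a point outside all these null sets.

This sample is nonconstant on each of the submanifolds of positive dimension. A level set of a nonconstant analytic function on a connected manifold is covered by countably many analytic hypersurfaces. Indeed, after subtracting the level, at each zero some partial derivative of order at least zero vanishes and has nonzero gradient. This completes the induction.

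After $p$ samples, only countably many sources remain. One more sample, again outside a countable union of null sets, distinguishes them all. The source is now known.

Apply Lemma 5 to its support, with $h$ the kernel of the first sample, and take the resulting samples. Every competitor annihilates $h-q$, so it is supported on the known spikes. The invertible matrix determines its weights. The lower bound is Theorem 2. □

## 7 Conclusion

For positive sources in a cube and the free-space kernel, successive sampling finds and certifies up to $K$ spikes with one sample more than the number of unknowns, and this is optimal. Not knowing $K$ costs at most one further sample. With exact data the domain need not be explored, since samples in one small ball exclude all other sources.

The algorithms use exact equality tests, and we make no claim about running them with noise. The stability constant in Theorem 3 depends on the source and may be large. We have not determined the worst-case verification number between $2K+1$ and $2K+d$, or the cost of certification at a single time when the conductivity varies.

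## A Certificates

*Proof of Lemma 3.* Let $Q$ be the function of Lemma 2(b) for $B=\{b_1,\dots,b_K\}$. If $d'=0$, it is the required function, so assume $d'\ge1$. Put $\tau=\tau_{r+1}$. Then $Q-cb^\tau\in V_r$ for some $c\ne0$. Let $D$ be the distance in $Y$ to the $K$ given points.

The space $W$ takes arbitrary values and gradients at these points. To see this, first match the derivatives in $y^{(i)}$ with the functions $b^{\tau_p}e^{\theta y^{(i)}}$, using Lemma 1. Then match the values and the derivatives in $b$ with $V_r$, using Lemma 2(a). Fix a linear operator $\Pi$ into $W$ that reproduces these values and gradients and depends only on them.

Define $R=(\mathrm{Id}-\Pi)(-b^\tau\,\mathbf 1\cdot y)$. For $b=b_k$, this is $-b_k^\tau\mathbf 1\cdot y$ plus a combination of $1$ and the $e^{\theta y^{(i)}}$. Its value and gradient vanish at $y_k$, which forces
$$R(b_k,y)=\frac{b_k^\tau}{\theta}\sum_{i=1}^{d'}\Big(e^{\theta(y^{(i)}-y_k^{(i)})}-1-\theta\big(y^{(i)}-y_k^{(i)}\big)\Big).\tag{7}$$
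This is positive for $y\ne y_k$, and its Hessian in $y$ is positive definite.

We claim that there are $\Lambda,\kappa>0$ with
$$\Lambda Q+R\ge\kappa D^2\quad\text{on }Y.\tag{8}$$
Since $Q''(b_k)>0$, the Hessian of $\Lambda_0Q+R$ is positive definite at each given point for some large $\Lambda_0$. Its value and gradient vanish there. This gives (8) on a relatively open neighborhood $O$ of the points, for all $\Lambda\ge\Lambda_0$. On the compact set $Y\setminus O$ we have $Q\ge0$, and by (7) we have $R>0$ wherever $Q=0$. So $\Lambda Q+R>0$ on this set for large $\Lambda$. Decreasing $\kappa$ proves (8).

Now let $\eta=-\epsilon/c$ with $\epsilon>0$ small. Then
$$cb^\tau e^{\eta\mathbf 1\cdot y}=cb^\tau-\epsilon\,b^\tau\mathbf 1\cdot y+E_\epsilon,\qquad\|E_\epsilon\|_{C^2(Y)}=O(\epsilon^2).$$
Hence the function
$$Q_\epsilon=Q+\epsilon R+(\mathrm{Id}-\Pi)E_\epsilon$$
differs from $cb^\tau e^{\eta\mathbf 1\cdot y}$ by an element of $W$. Its last term has zero value and gradient at the given points, so that term is bounded by $C\epsilon^2D^2$. For $\epsilon\le1/\Lambda$,
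$$Q_\epsilon\ge\epsilon(\Lambda Q+R)-C\epsilon^2D^2\ge(\kappa\epsilon-C\epsilon^2)D^2.$$
Since $Q_\epsilon$ vanishes at the given points, every sufficiently small $\epsilon>0$ works. □

*Proof of Lemma 4.* We construct the function for collinear points, perturb it to nearly collinear points, and then stretch the transverse variables.

Rotate the coordinates so that $s_k=(z_k,y_k)\in\mathbb R\times\mathbb R^{d-1}$ with distinct $z_k$. Put
$$P(z)=\prod_{k=1}^K(e^z-e^{z_k})^2=\sum_{i=0}^{2K}c_ie^{iz}.$$
Up to sign, the $c_i$ are elementary symmetric functions of positive numbers. So none is zero, and $c_0,c_{2K}>0$. If $d=1$, use $P$ and go to the final rescaling.

For $d\ge2$, let $\zeta_1,\dots,\zeta_d$ be the vertices of a nondegenerate simplex in $\mathbb R^{d-1}$ with barycenter $0$. The function $H(y)=\frac1d\sum_je^{\zeta_j\cdot y}$ has positive definite Hessian, and its only minimum is $H(0)=1$. Consider the sums with $2K+d$ terms
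$$Q_{\gamma,\eta}(z,y)=c_0H(y)+\sum_{i=1}^{2K}\gamma_ie^{iz+\eta_i\cdot y},\qquad\eta_i\in\mathbb R^{d-1},\quad\eta_i=0\text{ for }i>K.$$
For $\gamma_i=c_i$ and $\eta=0$, this equals
$$Q^0=P(z)+c_0\big(H(y)-1\big).$$
The function $Q^0$ is nonnegative, vanishes exactly at the points $(z_k,0)$, and has positive definite Hessian there.

*Moving the zeros.* Require $Q_{\gamma,\eta}$ and its gradient to vanish at each $(z_k,\epsilon y_k)$. These are $(d+1)K$ equations in $2K+(d-1)K$ unknowns. At $Q^0$, a variation of the parameters has the form $A(z)+B(z)\cdot y$, where
$$A=\sum_{i=1}^{2K}\dot\gamma_ie^{iz},\qquad B=\sum_{i=1}^Kc_i\dot\eta_ie^{iz}.$$
Its value and gradient at $(z_k,0)$ are $A(z_k)$, $A'(z_k)$ and $B(z_k)$. Since $c_i\ne0$, Lemma 1 shows that the Jacobian is invertible. The implicit function theorem gives solutions $Q^\epsilon$ whose parameters tend to those of $Q^0$ as $\epsilon\to0$.

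*Positivity.* Let $\Sigma$ be the simplex with vertices $(0,\zeta_j)$ and $(2K,0)$, and put $\psi(s)=\max_{\xi\in\Sigma}\xi\cdot s$. For small $\epsilon$, the coefficients of $Q^\epsilon$ at these vertices are at least some $\kappa>0$. The remaining frequencies $(i,\eta_i)$, $1\le i<2K$, lie inside $\Sigma$ at distance at least some $\delta>0$ from its boundary. Therefore
$$Q^\epsilon(s)\ge e^{\psi(s)}\big(\kappa-Ce^{-\delta|s|}\big),$$
which is positive outside a fixed large ball.

On that ball, $Q^\epsilon\to Q^0$ in $C^2$. So for small $\epsilon$, the function $Q^\epsilon$ has positive definite Hessian on fixed small balls about the $(z_k,0)$, and it is positive outside them. Each small ball contains the critical zero $(z_k,\epsilon y_k)$. Hence $Q^\epsilon\ge0$, and these are its only zeros.

*Stretching.* Fix a small $\epsilon>0$. The function $Q^\epsilon(z,\epsilon y)$ has zero set $S$ and positive definite Hessian on $S$. Its frequencies are $(0,\epsilon\zeta_j)$ and $(i,\epsilon\eta_i)$, and they have length at most $2K+1$. The matrix $(e^{iz_k+\epsilon\eta_i\cdot y_k})_{1\le i,k\le K}$ is close to the invertible matrix $(e^{iz_k})$, so the span takes arbitrary values on $S$.

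*Rescaling.* Apply the construction to $\lambda S$, and substitute $\lambda s$ for $s$. The frequencies then have length at most $(2K+1)\lambda$, which is less than $\rho$ for small $\lambda>0$. □
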